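# The deficiency of multivariate block maxima relative to generalized Pareto exceedances

Claude

*Autonomous unpublished manuscript*

Multivariate extremes are analysed either through block maxima, modelled by an extreme value (EV) distribution, or through threshold exceedances, modelled by the associated generalized Pareto (GP) distribution. We determine how far these two kinds of data are from being statistically equivalent. We work in the limit models, in fixed dimension $d\ge2$, with known marginal scale and shape, unrestricted dependence, and exceedances censored at the threshold. Put $q_d=1-1/\binom{d}{\lfloor d/2\rfloor}$. First, if $n\to\infty$ and $n^2/N\to c$, the Le Cam deficiency of $N$ block maxima relative to $n$ exceedances tends to $1-\exp(-q_dc/2)$. Second, if two censored GP distributions are at squared Hellinger distance at least $\varepsilon$, the least possible squared Hellinger distance between their EV distributions is asymptotic to $\varepsilon^2\log(1/\varepsilon)/(2q_d)$ as $\varepsilon\to0$. We also discuss the bivariate logistic model, occurrence times and uncensored exceedances.

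*Keywords:* birthday problem; block maxima; comparison of experiments; Hellinger distance; multivariate generalized Pareto distribution; Sperner's theorem

## 1. Introduction

Two methods dominate the statistics of multivariate extremes. In the *block maxima* method one records the largest value of each component in each block, say each year, and fits an EV distribution. In the *peaks-over-threshold* method one records the vectors in which some component exceeds a high level. Components below the level are often censored; see Huser *et al.* (2016).

Rootzén and Tajvidi (2006) identified the multivariate GP distributions as the models for the second method. They showed that exceedances are asymptotically GP exactly when maxima are asymptotically EV, and that, after a normalization, each limit determines the other. They also remarked that maxima conceal whether the component maxima came from the same event, and suggested that components below the threshold could be useful for inference.

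The statistical content of these remarks has mainly been studied in parametric models. Stephenson and Tawn (2005) and Huser *et al.* (2016) computed relative efficiencies of likelihood estimators in the logistic model. Tawn (1988) found that the logistic score for independence, based on $N$ maxima, needs the normalization $(N\log N)^{1/2}$. A separate literature compares the biases which come from using limit models; see Bücher *et al.* (2019) and Bücher and Zhou (2021). Here we assume that the limit models hold exactly.

The aim of this paper is to find how far the correspondence between EV and GP *distributions* can be strengthened to a correspondence between *samples*. For known marginal scale and shape, censored exceedances and the worst case over dependence structures, we show that:

- $N$ block maxima can imitate $n\to\infty$ exceedances with vanishing total variation error if and only if $N/n^2\to\infty$;
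- two simple hypotheses which can be separated by $n$ exceedances can be separated by $O(n^2/\log n)$ block maxima, and this order cannot be improved.

Section 2 states the underlying theorems, both with exact constants in every dimension. Section 3 describes the extremal distributions, and shows that the bivariate logistic model is nearly extremal for the second theorem. In Section 4 we see that $O(n)$ blocks suffice if simultaneous occurrences are recorded, and that no number of block maxima suffices for uncensored exceedances. Section 5 contains the proofs.

To the best of our knowledge neither the rates nor the constants have been determined before. Hashorva (2025) bounds Kolmogorov and Wasserstein distances between EV distributions from above in terms of their spectral representations, whereas we need a bound from below. Wadsworth (2015) met a birthday probability in a different problem, the comparison of dimension with block length. Our constant $q_d$ rests on a probabilistic form of Sperner's theorem due to Baumert *et al.* (1980) and Shearer and Kleitman (1979).

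## 2. Comparison of maxima and exceedances

We begin with notation. Throughout, $d\ge2$ and operations on vectors are componentwise. For $\mathbf x\ge\mathbf 0$ write $|\mathbf x|=\max_jx_j$ and $\mathbf x^+=\mathbf x\vee\mathbf 1$. Let $\mathcal S$ be the set of probability measures $S$ on $\{\mathbf w\ge\mathbf0:|\mathbf w|=1\}$ with $\int w_j\,S(d\mathbf w)>0$ for all $j$. The exponent measure $\mu_S$ is the image of $r^{-2}dr\,S(d\mathbf w)$, $r>0$, under $(r,\mathbf w)\mapsto r\mathbf w$. The EV distribution is
$$G_S(\mathbf x)=e^{-V(\mathbf x)},\qquad V(\mathbf x)=\mu_S([\mathbf0,\mathbf x]^c)=\int\max_j\frac{w_j}{x_j}\,S(d\mathbf w).$$
We represent a *block* by a Poisson process with intensity $\mu_S$. Its componentwise maximum $\mathbf M$ has distribution $G_S$ (Resnick 1987, Chapter 5).

The GP distribution $H_S$ is the restriction of $\mu_S$ to $\{|\mathbf x|>1\}$. It is the law of $\mathbf X=\mathbf W/U$, where $\mathbf W\sim S$ and $U$ is independent and uniform on $(0,1)$. Let $H_S^+$ be the law of the censored exceedance $\mathbf X^+$.

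GP vectors with scale $\boldsymbol\sigma$ and shape $\boldsymbol\gamma$ have the form $\boldsymbol\sigma(\mathbf X^{\boldsymbol\gamma}-1)/\boldsymbol\gamma$ (Rootzén *et al.* 2018). Our setting is thus that of known $\boldsymbol\sigma$ and $\boldsymbol\gamma$, with the normalization $G_S(\mathbf 1)=e^{-1}$ at the threshold. The impossibility results below remain true if these parameters are unknown, since the model then only becomes larger.

For probability measures write
$$\|P-P'\|=\sup_B|P(B)-P'(B)|,\qquad h^2(P,P')=\tfrac12\int(\sqrt{dP}-\sqrt{dP'})^2,$$
and recall that $h^2\le\|P-P'\|\le\sqrt2\,h$.

**Definition 2.1.** *The deficiency of $N$ block maxima relative to $n$ censored exceedances is*
$$\delta_d(N,n)=\inf_K\sup_{S\in\mathcal S}\big\|KG_S^{\otimes N}-(H_S^+)^{\otimes n}\big\|,$$
*where the infimum is over all Markov kernels.*

This is the deficiency of Le Cam (1964). It measures the largest increase in risk, for losses in $[0,1]$, which is forced by using the maxima in place of the exceedances; see Torgersen (1991). Our lower bounds use finite subsets of $\mathcal S$, so the results are the same if Le Cam's generalized transitions are allowed.

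Put
$$m=\binom d{\lfloor d/2\rfloor},\qquad q_d=1-\frac1m .$$
Thus $q_2=1/2$, $q_3=2/3$ and $q_4=5/6$. Two vectors are *incomparable* if neither is componentwise at most the other. The next lemma gives the meaning of $q_d$.

**Lemma 2.1.** *If $\mathbf X,\mathbf X'$ are independent with distribution $H_S$, then $\mathbf X^+$ and $\mathbf X'^+$ are incomparable with probability at most $q_d$. This bound is attained.*

Our main result is the following.

**Theorem 2.1.** (i) *For $N>n\ge1$,*
$$\delta_d(N,n)\le1-\exp\Big\{-\frac{q_d\,n(n+1)}{2(N-n)}\Big\}.$$

(ii) *If $d$ is fixed, $n\to\infty$ and $n^2/N\to c\in[0,\infty]$, then*
$$\delta_d(N,n)\to1-e^{-q_dc/2}.$$

The limit is a birthday probability. If $n$ exceedances are scattered over $N$ blocks, about $c/2$ pairs share a block. A fraction of at most $q_d$ of these pairs are incomparable, and each incomparable pair produces a maximum which is not one of the exceedances. Part (ii) says that in the worst case no processing of the data, however it uses threshold stability or the smaller maxima, can reduce the resulting error.

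Simple hypotheses are easier, but only by a logarithm. For $0<\varepsilon<1$ let
$$\omega_d(\varepsilon)=\inf\{h^2(G_S,G_{S'}):\ S,S'\in\mathcal S,\ h^2(H_S^+,H_{S'}^+)\ge\varepsilon\}.$$

**Theorem 2.2.** *For fixed $d$, as $\varepsilon\to0$,*
$$\omega_d(\varepsilon)\sim\frac{\varepsilon^2\log(1/\varepsilon)}{2q_d}.$$

The number of observations needed to test $P$ against $P'$, with error probabilities summing to at most $1/2$, lies between two absolute multiples of $1/h^2(P,P')$. Hence Theorem 2.2 gives the rate $n^2/\log n$ stated in the Introduction.

## 3. An extremal family and a bivariate example

One family shows that both theorems are sharp. Let $\mathcal A$ consist of the $m$ subsets of $\{1,\dots,d\}$ of size $\lfloor d/2\rfloor$, and let $\mathbf 1_A$ be the indicator vector of $A$. The map
$$\Psi(\mathbf z)=\bigvee_{A\in\mathcal A}z_A\mathbf1_A,\qquad \mathbf z\in[0,\infty)^{\mathcal A},$$
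preserves $|\cdot|$ and commutes with maxima and scalar multiplication. Write $\mathbf e_A$ for the unit vectors of $[0,\infty)^{\mathcal A}$.

Take $0\le\alpha<1$, $0<\eta<1$ and a distribution $\rho$ on $(\eta,1)$. Let $(A,B)$ be a uniformly chosen ordered pair of distinct members of $\mathcal A$, and independently let $v\sim\rho$. Form the vector which equals $\mathbf e_A$ with probability $1-\alpha$ and $\mathbf e_A+v\mathbf e_B$ with probability $\alpha$. Its law is a spectral measure in dimension $m$, and we let $S(\alpha,\rho)\in\mathcal S$ be the image of this law under $\Psi$.

The corresponding $m$-dimensional Poisson process has *single points* $r\mathbf e_A$ and *double points* $r(\mathbf e_A+v\mathbf e_B)$. We call $v$ the *mark* of the double point. If $\mathbf Z$ is the maximum of this process, then $\Psi(\mathbf Z)\sim G_{S(\alpha,\rho)}$.

The extremal choice is $\rho_*(dv)=dv/(Lv)$ on $(\eta,1)$, where $L=\log(1/\eta)$. Put
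$$a=\frac{1-\alpha}m,\qquad b=\frac{\alpha}{m(m-1)L},\qquad p=m(m-1)(1-\eta)b .$$
For $\rho=\rho_*$, single points have intensity $az_A^{-2}dz_A$ on each axis. Double points with labels $(A,B)$ have intensity
$$b\,z_A^{-2}z_B^{-1}\,dz_A\,dz_B=b\,z_B^{-2}\,dz_B\,dv,\qquad v=z_B/z_A\in(\eta,1).\tag{1}$$
Since $B\not\subset A$, an exceedance $r(\mathbf1_A\vee v\mathbf1_B)$ takes exactly two different values above 1 when $rv>1$. We then call it *two-level*, and the ratio of the smaller value to the larger is $v$. Under $S(\alpha,\rho_*)$ an exceedance is two-level with probability $\alpha\int v\,\rho_*(dv)=p$.

Let $\pi$ be the partition of $\mathcal A$ which groups the coordinates whose maxima are attained by the same point. Its classes have one or two elements. Call $(A,B)$ a *candidate* if $\eta z_A<z_B<z_A$. For $\rho=\rho_*$, the joint density of $(\mathbf Z,\pi)$ vanishes unless all two-element classes are candidates, and otherwise it equals
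$$g(\mathbf z,\pi)=e^{-\widetilde V(\mathbf z)}\prod_{\{A\}\in\pi}V_A(\mathbf z)\prod_{\{A,B\}\in\pi,\ z_B<z_A}\frac b{z_A^2z_B}.\tag{2}$$
Here $e^{-\widetilde V}$ is the distribution function of $\mathbf Z$, and $V_A(\mathbf z)dz_A$ is the intensity of points $\mathbf y$ with $y_A\in dz_A$ and $y_C<z_C$ for $C\ne A$. Formula (2) is the likelihood of Stephenson and Tawn (2005). It follows from the multivariate Mecke formula (Last and Penrose 2018, Chapter 4): one point is prescribed for each class, and all other points must lie below $\mathbf z$. Counting only single points, and alternatively dropping the restrictions on $y_C$, gives
$$\frac{1-\alpha}{mz_A^2}\le V_A(\mathbf z)\le\frac{1+\alpha}{mz_A^2}.\tag{3}$$

**Example 3.1.** The bivariate logistic model, which is the example treated by Rootzén and Tajvidi (2006), has
$$V(x,y)=\{(x^{-r}+y^{-r})/2\}^{1/r},\qquad r\ge1,$$
in our normalization. Write $G_r$ and $H_r^+$ for its distributions. As $\theta=r-1\downarrow0$,
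$$\varepsilon:=h^2(H_r^+,H_1^+)\sim\frac{\theta\log2}2,\qquad h^2(G_r,G_1)\sim\frac{\theta^2\log(1/\theta)}8\sim\frac{\varepsilon^2\log(1/\varepsilon)}{2(\log2)^2}.\tag{4}$$
The last constant is $1/\{2(\log 2)^2\}\approx1.041$, and the smallest possible one is $1/(2q_2)=1$. Testing independence in the logistic model is therefore within about 4% of the worst bivariate problem for block maxima.

## 4. Occurrence times and components below the threshold

Suppose that for each block we also observe the *occurrence partition* of $\{1,\dots,d\}$, which tells which components of $\mathbf M$ were attained by the same point. The quadratic loss then disappears.

**Proposition 4.1.** *There is an algorithm, not depending on $S$, which turns block maxima with their occurrence partitions into independent vectors with exactly the distribution $H_S^+$. It uses on average $2e$ blocks per vector. If $n\to\infty$ and $\liminf N/n>2e$, the deficiency of $N$ such observations relative to $n$ censored exceedances tends to $0$, uniformly in $d$.*

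We next return to maxima alone, and ask them to imitate the full GP distribution. For $0<\kappa<1$ and $C\ge1$, let $\mathcal S_{\kappa,C}$ consist of those $S\in\mathcal S$ for which $S(\min_jw_j\le x)\le Cx^\kappa$ for all $x>0$.

**Proposition 4.2.** *Replace $H_S^+$ by $H_S$ in Definition 2.1.*

(i) *The deficiency equals $1$ for all $N,n\ge1$.*

(ii) *If also $\mathcal S$ is replaced by $\mathcal S_{\kappa,C}$ and $n\to\infty$, the deficiency tends to $0$ if $N/n^{1+1/\kappa}\to\infty$, and to $1$ if $N/n^{1+1/\kappa}\to0$.*

## 5. Proofs

In a block, let $\mathbf Y$ be the point of largest norm. Put $\Gamma=1/|\mathbf Y|=1/|\mathbf M|$ and $\mathbf W=\Gamma\mathbf Y$. Then $\Gamma$ is standard exponential and is independent of $\mathbf W\sim S$. Given $(\Gamma,\mathbf W)$, the other points form a Poisson process with intensity $\mu_S$ on $\{|\mathbf y|<1/\Gamma\}$.

***Proof of Lemma 2.1.*** Write $\mathbf X=\mathbf W/U$ and $\mathbf X'=\mathbf W'/U'$. By symmetry we may condition on $U<U'$. Then $T=U/U'$ and $T'=(U')^2$ are independent and uniform. Hence
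$$A=\{j:W_j>T\},\qquad A'=\{j:W'_j>T'\}$$
are independent, identically distributed, non-empty sets.

Suppose $A'\subset A$. If $X'_j>1$, then $W'_j>U'\ge T'$. So $j\in A$, and $X_j>T/U=1/U'\ge X_j'$. Thus $\mathbf X'^+\le\mathbf X^+$.

It remains to show that $P(A'\subset A)\ge1/m$. This is the inequality of Baumert *et al.* (1980) and Shearer and Kleitman (1979), and we include a short version of the chain argument. Partition the subsets of $\{1,\dots,d\}$ into $m$ chains (de Bruijn *et al.* 1951), and relabel the elements by an independent uniform permutation. By the Cauchy–Schwarz inequality, $A$ and $A'$ lie in the same chain with probability at least $1/m$.

For fixed $\emptyset\ne B'\subsetneq B$, the set $B$ has at least two subsets of the same size as $B'$. They are equally likely to lie in the chain of $B$, and at most one does. So $B'$ and $B$ share a chain with probability at most $1/2$, and
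$$1/m\le P(A=A')+\tfrac12P(A\subsetneq A')+\tfrac12P(A'\subsetneq A)=P(A'\subset A).$$
The bound in the lemma is attained when $S$ is uniform on $\{\mathbf1_A:A\in\mathcal A\}$. □

***Proof of Theorem 2.1.*** (i) Order the blocks so that $\Gamma_1<\dots<\Gamma_N$. Let $\Phi(t)=1-e^{-t}$ and $U_i=\Phi(\Gamma_i)/\Phi(\Gamma_{n+1})$ for $i\le n$. Our kernel returns the vectors $(\Gamma_i\mathbf M_i/U_i)^+$, $i\le n$, in random order.

The $U_i$ are distributed as $n$ uniform order statistics, independently of $\Gamma_{n+1}$. Hence the vectors $\mathbf X_i=\mathbf W_i/U_i$, in random order, form a sample from $H_S$ which is independent of $\Gamma_{n+1}$.

The $i$th output equals $\mathbf X_i^+$ exactly when all other points of block $i$ lie below $(U_i/\Gamma_i)\mathbf X_i^+$. Given all the $\Gamma_i$ and $\mathbf W_i$, these events are independent, with probabilities $\exp\{-(\Gamma_i/U_i)\varphi(\mathbf X_i)\}$, where
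$$\varphi(\mathbf x)=V(\mathbf x^+)-1/|\mathbf x|=H_S\{\mathbf x':|\mathbf x'|<|\mathbf x|,\ \mathbf x'\not\le\mathbf x^+\}.$$
The integral $\int\varphi\,dH_S$ is half the probability in Lemma 2.1, so it is at most $q_d/2$. Since $t/\Phi(t)$ increases, $\Gamma_i/U_i\le\Gamma_{n+1}$. Also
$$E\Gamma_{n+1}=\sum_{j=0}^n\frac1{N-j}\le\frac{n+1}{N-n}.$$
By Jensen's inequality all outputs are correct with probability at least $\exp\{-q_dn(n+1)/(2(N-n))\}$.

(ii) Part (i) gives the upper bound and settles $c=0$. Since $\delta_d(N,n)$ is non-increasing in $N$, the case $c=\infty$ follows from finite $c$. We therefore prove the lower bound for $0<c<\infty$. Fix $\alpha,\eta\in(0,1)$ and put $k=\lceil np-n^{2/3}\rceil$, with $n$ so large that $k\ge1$.

In Steps 1–4, $N$ and $n$ are fixed, and $J,Q$ are auxiliary integers. We call an event *negligible* if its probability tends to zero, uniformly over kernels $K$, when first $Q\to\infty$ and then $J\to\infty$.

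*Step 1: a finite prior.* Divide $(\eta,1)$ into $Q$ intervals of equal $\rho_*$-measure, called cells. Choose cells $\Delta_1,\dots,\Delta_J$ independently and uniformly, and let
$$\rho=\frac1J\sum_{j=1}^J\rho_*(\,\cdot\mid\Delta_j),\qquad S=S(\alpha,\rho).$$
For a sample of $n$ vectors, let $\mathcal T$ be the set of cells containing the ratios of its two-level members. Say that the sample *passes* if $\#\mathcal T\ge k$ and $\mathcal T\subset\{\Delta_1,\dots,\Delta_J\}$.

A true sample from $H_S^+$ always satisfies the inclusion. It can be generated by first choosing an index $j$ for each observation. Given that the indices are distinct, and averaged over the prior, it is a sample from $H^+_{S(\alpha,\rho_*)}$. Repeated indices, and two ratios falling in one cell, are negligible. So the probability that a true sample passes tends to $P(\mathrm{Bin}(n,p)\ge k)$.

*Step 2: a coupling.* Take $N$ independent $m$-dimensional processes with mark distribution $\rho_*$, and let $\mathbf Z_1,\dots,\mathbf Z_N$ be their maxima. List all their double points by decreasing norm. The marks $v_1,v_2,\dots$ are independent with law $\rho_*$, and are independent of the norms, the labels and the single points.

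Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,J\}$, and let $\nu\le J+1$ be the first time that a value is repeated. For $l<\nu$ let $\Delta_{I_l}$ be the cell of $v_l$. Choose the other $\Delta_j$ independently and uniformly, and call them *fresh*. For $l\ge\nu$ replace the $l$th mark by an independent draw from $\rho_*(\cdot\mid\Delta_{I_l})$. The cells and the modified processes have exactly the joint law of the prior and the blocks in Step 1.

Let $\zeta>0$ be the smallest coordinate of the $N$ maxima formed from single points only. The number of double points with norm at least $\zeta$ is finite, while $\nu\to\infty$ in probability. So, outside a negligible event,
$$\text{fewer than }\nu\text{ double points have norm at least }\zeta.\tag{5}$$
When (5) holds, the modification does not change the maxima. We may therefore apply $K$ to $\Psi(\mathbf Z_1),\dots,\Psi(\mathbf Z_N)$ instead, using independent randomization. From now on $\mathcal T$ refers to this output, and all points are those of the unmodified processes.

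*Step 3: hidden marks cannot be guessed.* We have $\#\mathcal T\le n$, so $\mathcal T$ contains a fresh cell with probability at most $nJ/Q$.

Next fix $l\le J$. Let $\mathcal T^0$ be the set obtained, with the same randomization, after the smaller coordinate of the $l$th double point is replaced by zero. It is independent of $v_l$, so it contains the cell of $v_l$ with probability at most $n/Q$. Moreover, $\mathcal T^0=\mathcal T$ unless that smaller coordinate attains the maximum in its block.

For the larger coordinate, list the double points instead by decreasing smaller coordinate. By (1) the marks are now independent and uniform on $(\eta,1)$, and independent of the smaller coordinates and the labels. Under (5), any point whose smaller coordinate attains a maximum is among the first $J$ in this list. Repeat the previous argument for these $J$ points, now replacing the larger coordinate by zero. The total probability involved is at most $nJ/(1-\eta)$ times the largest cell length.

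Thus, outside a negligible event, if the output passes then each cell of $\mathcal T$ contains the mark of a double point which attains the maximum in both its coordinates.

Let $\pi_i$ be the partition for block $i$. Call a candidate $(A,B)$ of block $i$ *genuine* if $\{A,B\}\in\pi_i$. Since the $\mathbf Z_i$ have densities, the ratios $Z_{iB}/Z_{iA}$ of different candidates are almost surely distinct. Outside a negligible event they lie in different cells. Let $\mathcal C$ be the set of candidates $(i,A,B)$ whose ratios lie in cells of $\mathcal T$. We have shown that, outside a negligible event, passing implies
$$\#\mathcal C\ge k\quad\text{and all members of }\mathcal C\text{ are genuine.}\tag{6}$$

*Step 4: genuine candidates cannot be recognized.* Condition on the $\mathbf Z_i$ and the randomization. Then $\mathcal C$ is fixed, and $(\pi_1,\dots,\pi_N)$ has probabilities proportional to $\prod_ig(\mathbf Z_i,\pi_i)$.

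Consider any configuration of partitions in which all members of $\mathcal C$ are genuine, and split any subfamily of $\mathcal C$ into singletons. By (2) and (3), splitting $(i,A,B)$ multiplies the weight by at least $a^2/(bZ_{iB})$. Different choices of configuration and subfamily give different results. Hence all members of $\mathcal C$ are genuine with conditional probability at most
$$\prod_{(i,A,B)\in\mathcal C}\Big(1+\frac{a^2}{bZ_{iB}}\Big)^{-1}.$$
Let $t_1\le t_2\le\cdots$ be the values $1/Z_{iB}$ for all candidates, continued by $t_j=\infty$. Then (6) has probability at most $E\prod_{j\le k}(1+a^2t_j/b)^{-1}$, whatever $K$ is. Comparing with Step 1, and letting $Q\to\infty$ and then $J\to\infty$, we obtain
$$\delta_d(N,n)\ge P(\mathrm{Bin}(n,p)\ge k)-E\prod_{j\le k}(1+a^2t_j/b)^{-1}.\tag{7}$$

*Step 5: the limit.* Now let $n\to\infty$. The first term in (7) tends to 1.

The count $C(t)=\#\{j:t_j\le t\}$ is a sum of $N$ independent contributions, each at most $m^2$. By (1), the mean number of genuine candidates with $Z_B\ge1/t$ in one block is at most $pt$. Any other candidate with $Z_B\ge 1/t$ requires two points of norm at least $1/t$, which has probability at most $t^2/2$. Thus
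$$EC(t)\le N(pt+m^2t^2),\qquad \operatorname{var}C(t)\le m^2EC(t).$$
For $0<s<x/p$, Chebyshev's inequality applied to $C(sn/N)$ gives $P(t_{\lceil xn\rceil}>sn/N)\to1$. Therefore, for each $x\in(0,p)$, the positive part of
$$\frac{a^2cx}{bp}-n\log(1+a^2t_{\lceil xn\rceil}/b)$$
tends to zero in probability. It is bounded by $a^2c/b$, and $k/n\to p$. By bounded convergence,
$$\sum_{j\le k}\log(1+a^2t_j/b)=\int_0^{k/n}n\log(1+a^2t_{\lceil xn\rceil}/b)\,dx\ge\frac{a^2pc}{2b}-o_P(1).$$
Since $a^2p/b=(1-\alpha)^2(1-\eta)q_d$, it follows from (7) that
$$\liminf\delta_d(N,n)\ge1-\exp\{-(1-\alpha)^2(1-\eta)q_dc/2\}.$$
Let $\alpha,\eta\to0$. □

***Proof of Theorem 2.2.*** *Lower bound.* Write $P=H_S^+$, $P'=H_{S'}^+$, $G=G_S$ and $G'=G_{S'}$. Suppose that $\varepsilon_1=h^2(P,P')\ge\varepsilon$, and put $\tau=\|P-P'\|\ge\varepsilon_1$.

For $\lambda>0$, the vector $(\lambda\mathbf M)^+$ is the maximum of a Poisson($\lambda$) number of independent vectors with law $P$, where an empty maximum is $\mathbf1$. Call its law $P_\lambda$. The laws of the maxima of $j$ vectors under $P$ and $P'$ are at distance at most $j\tau$. Hence
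$$P_\lambda-P'_\lambda=\lambda e^{-\lambda}(P-P')+R_\lambda,\qquad\sup_B|R_\lambda(B)|\le\tau\lambda(1-e^{-\lambda})\le\tau\lambda^2.\tag{8}$$
Taking $\lambda=1/3$ gives $\|G-G'\|\ge\tau/8$, so $h^2(G,G')\ge\tau^2/128$. This is more than enough if $\tau\ge\varepsilon\log(1/\varepsilon)$. We may thus assume $\varepsilon\le\tau<\varepsilon\log(1/\varepsilon)$, and then $\Lambda:=\log(1/\tau)\sim\log(1/\varepsilon)$ uniformly.

Let $f=(\sqrt{dP}-\sqrt{dP'})/(\sqrt{dP}+\sqrt{dP'})$, with $0/0=0$ and $f(\mathbf1)=0$. Then $|f|\le1$ and $\int f\,d(P-P')=2\varepsilon_1$. Both $\int f^2dP$ and $\int f^2dP'$ are at most $2\varepsilon_1$. We combine a range of thresholds in the statistic
$$F(\mathbf x)=\int_{\varepsilon_1}^{\varepsilon_1/\tau}f((\lambda\mathbf x)^+)\,\frac{d\lambda}{\lambda^2}.$$
By (8), and since $\varepsilon_1/\tau\le1$,
$$\int F\,d(G-G')\ge\int_{\varepsilon_1}^{\varepsilon_1/\tau}\Big(\frac{2\varepsilon_1(1-\lambda)}\lambda-2\tau\Big)d\lambda\ge2\varepsilon_1(\Lambda-2).\tag{9}$$

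To bound the second moment, let $\Omega_\lambda=\{(\lambda\mathbf M)^+\ne(\lambda\mathbf Y)^+\}$. These events increase with $\lambda$, and
$$|f((\lambda\mathbf M)^+)|\le1_{\Omega_\lambda}+|f((\lambda\mathbf Y)^+)|.$$
On $\Omega_\lambda$, two of the Poisson($\lambda$) many censored exceedances are incomparable. Lemma 2.1 therefore gives $\Pr(\Omega_\lambda)\le q_d\lambda^2/2$, and
$$E\Big(\int_{\varepsilon_1}^{\varepsilon_1/\tau}1_{\Omega_\lambda}\frac{d\lambda}{\lambda^2}\Big)^2\le2\int_{\varepsilon_1}^{\varepsilon_1/\tau}\Pr(\Omega_\lambda)\frac{d\lambda}{\lambda^3}\le q_d\Lambda .$$
Further, summing over all points of the block gives $Ef((\lambda\mathbf Y)^+)^2\le\lambda\int f^2dP\le2\varepsilon_1\lambda$. By Minkowski's inequality,
$$\|F\|_{L^2(G)}\le\sqrt{q_d\Lambda}+\int_{\varepsilon_1}^\infty\sqrt{2\varepsilon_1}\,\lambda^{-3/2}d\lambda=\sqrt{q_d\Lambda}+\sqrt8,$$
and the same holds for $G'$. By the Cauchy–Schwarz inequality, the left-hand side of (9) is at most $\sqrt2\,h(G,G')(\|F\|_{L^2(G)}+\|F\|_{L^2(G')})$. So, for small $\varepsilon$,
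$$h^2(G,G')\ge\frac{\varepsilon^2(\Lambda-2)^2}{2(\sqrt{q_d\Lambda}+\sqrt8)^2}\sim\frac{\varepsilon^2\log(1/\varepsilon)}{2q_d}.$$

*Upper bound.* We use the following consequence of the triangle inequality. If $dP_1/dP_0=\xi D$ with $\xi,D>0$, then
$$\Big|\sqrt2\,h(P_0,P_1)-\|\sqrt D-1\|_{L^2(P_0)}\Big|\le\|1-\xi^{-1/2}\|_{L^2(P_1)}.\tag{10}$$

Fix $\eta$, choose $\alpha$ so that $p=2\varepsilon$, and compare $S(\alpha,\rho_*)$ with $S(0,\rho_*)$. Constants below may depend on $m$ and $\eta$. Two-level exceedances have probabilities $p$ and $0$ in the two models. So the censored GP distributions are at squared Hellinger distance at least $1-\sqrt{1-p}\ge\varepsilon$.

Let $P_1$ and $P_0$ be the two laws of $\mathbf Z$. Applying $\Psi$ cannot increase their distance, so it suffices to bound $h^2(P_0,P_1)$. Under $P_0$ the coordinates are independent, and the exponent function is $\widetilde V_0(\mathbf z)=\sum_A1/(mz_A)$. Under $P_1$ we have $\widetilde V_0\le\widetilde V\le(1+\alpha)\widetilde V_0$.

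Put $y_{AB}=m^2bz_B$ if $(A,B)$ is a candidate, and $y_{AB}=0$ otherwise. Let $D$ be the sum of the products $\prod y_{AB}$ over all families of disjoint ordered pairs, the empty family contributing 1. By (2) and (3),
$$dP_1/dP_0=\xi D,\qquad |\log\xi|=O\big(\alpha(1+\widetilde V_0)\big).$$
Under $P_1$ each $1/Z_A$ is exponential with rate at least $1/m$. The right-hand side of (10) is therefore $O(\alpha)$.

Write $D=1+y+y'+y''$. Here $y$ is the term $y_{AB}$ of the two largest coordinates, $y'$ is the sum of the other terms with one factor, and $y''$ is the rest. Then
$$0\le\sqrt D-1\le(\sqrt{1+y}-1)+y'+\sqrt{y''}.$$
The remaining expectations are under $P_0$. The variable $y'$ vanishes if $m=2$. Otherwise it is at most $m^4b$ times the third largest coordinate, whose tail is $O(z^{-3})$. So $E(y')^2=O(\alpha^2)$. Each product in $y''$ has at least two independent factors. Each factor has mean $O(\alpha)$, because the minimum of two coordinates has tail $O(z^{-2})$. So $Ey''=O(\alpha^2)$.

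On the event that $(A,B)$ is a candidate, $Z_B$ has density at most $(1-\eta)m^{-2}z^{-3}$. Use $(\sqrt{1+y}-1)^2\le\min(y^2/4,y)$ and split the range of $z$ at $1$ and $1/\alpha$. This gives
$$E(\sqrt{1+y}-1)^2\le m(m-1)\frac{1-\eta}{m^2}\int_1^{1/\alpha}\frac{m^4b^2}{4z}\,dz+O(\alpha^2)=\frac{p^2\log(1/\alpha)}{4q_d(1-\eta)}+O(\alpha^2).$$
By (10),
$$\omega_d(\varepsilon)\le(1+o(1))\frac{\varepsilon^2\log(1/\varepsilon)}{2q_d(1-\eta)}.$$
Let $\eta\to0$. □

***Proof of (4).*** Use the coordinates $s=1/x$, $t=1/y$, and put $\ell(s,t)=V(x,y)$ and $u=(s+t)/2$. Then $u\le\ell\le2^\theta u$ and $\partial\ell/\partial s=\frac12(s/\ell)^\theta$.

The law $H_1^+$ is carried by the segments $t=1$ and $s=1$. On the first of them $H_r^+$ has density $\frac12(s/\ell(s,1))^\theta$ for $0<s<1$. By symmetry and dominated convergence,
$$h^2(H_r^+,H_1^+)=1-\int_0^1\Big(\frac s{\ell(s,1)}\Big)^{\theta/2}ds\sim\frac\theta2\int_0^1\log\frac{1+s}{2s}\,ds=\frac{\theta\log2}2 .$$

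In these coordinates $G_r$ has density $\frac14e^{-\ell}(st/\ell^2)^\theta(1+\theta/\ell)$. Thus $dG_r/dG_1=\xi D$, where
$$D=1+\theta/u,\qquad|\log\xi|=O\big(\theta(1+u+|\log s|+|\log t|)\big).$$
Under $G_r$ both $s$ and $t$ are exponential with rate in $[1/2,1]$, so the right-hand side of (10) is $O(\theta)$. Under $G_1$ the variable $u$ has density $ue^{-u}$, and
$$\|\sqrt D-1\|^2_{L^2(G_1)}=\int_0^\infty(\sqrt{u+\theta}-\sqrt u)^2e^{-u}du\sim\tfrac14\theta^2\log(1/\theta).$$
Now apply (10). □

***Proof of Proposition 4.1.*** We use rejection sampling, in independent rounds. Begin a round by drawing a block. Abandon the round unless $\{j:M_j>1\}$ is non-empty and lies in one class of the partition. Otherwise put $\mathbf x=\mathbf M^+$.

This stage is passed exactly when some point $\mathbf y$ has $|\mathbf y|>1$ and all other points lie below $\mathbf y^+$. Such a point is almost surely unique. By the Mecke formula, $\mathbf x$ has the sub-probability law $G_S(\mathbf x)H_S^+(d\mathbf x)$.

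Next draw new blocks until one has maximum $\mathbf M'\le\mathbf x$, and output $\mathbf x$ if $\mathbf M'\le\mathbf1$. This takes on average $1/G_S(\mathbf x)$ blocks and accepts with probability $e^{-1}/G_S(\mathbf x)$. Hence a round produces an output with probability $e^{-1}$, the output has law $H_S^+$, and a round uses two blocks on average. Wald's identity gives $2e$ blocks per output.

Since $G_S(\mathbf x)\ge e^{-1}$, the variance of the number of blocks per output is bounded by an absolute constant. The last assertion follows from Chebyshev's inequality. □

***Proof of Proposition 4.2.*** For the lower bounds take $0<\alpha<1$ and $0<\beta<1/2$, and let $v$ be uniform on a set of $Q$ points in $(\beta,2\beta)$. Let $S$ put mass $1-\alpha$ at $\mathbf1$ and mass $\alpha$ at $(1,v,\dots,v)$. A true sample contains a vector with $x_2/x_1=v$ with probability $1-(1-\alpha)^n$.

A block maximum has the form $Z'\mathbf1\vee Z''(1,v,\dots,v)$, where $1/Z'$ and $1/Z''$ are independent exponential variables with rates $1-\alpha$ and $\alpha$. It is unchanged when $v$ is replaced by 0, unless $2\beta Z''>Z'$. That event has probability at most $2\alpha\beta/(1-\alpha)$. An output computed with $v$ replaced by 0 contains the ratio $v$ with probability at most $n/Q$. Letting $Q\to\infty$, we see that the deficiency is at least
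$$1-(1-\alpha)^n-2N\alpha\beta/(1-\alpha).$$
For (i), let $\beta\to0$ and then $\alpha\to1$. For (ii), take $\alpha=\beta^\kappa$, so that $S\in\mathcal S_{\kappa,C}$. If $N/n^{1+1/\kappa}\to0$, we can choose $\alpha\to0$ with $n\alpha\to\infty$ and $N\alpha^{1+1/\kappa}\to0$. The bound then tends to 1.

For the upper bound in (ii), order the blocks as in the proof of Theorem 2.1(i). Return $\Gamma_i\mathbf M_i/U_i$, $i\le n$, where the $U_i$ are now new independent uniform variables. This equals the exact sample $(\mathbf W_i/U_i)$ unless $\mathbf M_i\ne\mathbf Y_i$ for some $i\le n$. Since $V(\mathbf w)\le1/\min_jw_j$,
$$P(\mathbf M_i\ne\mathbf Y_i\mid\Gamma_i)\le\int\min\Big(1,\frac{\Gamma_i}{\min_jw_j}\Big)S(d\mathbf w)\le\int_0^1C(\Gamma_i/x)^\kappa dx=\frac{C\Gamma_i^\kappa}{1-\kappa}.$$
By Jensen's inequality the total error is at most $Cn\{n/(N-n)\}^\kappa/(1-\kappa)$. This tends to 0 when $N/n^{1+1/\kappa}\to\infty$. □
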